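\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Q}{\mathcal{Q}}

\title{\bf\Large Elementary Asymptotics for Stratified Regression with
Time-Varying Coefficients and Zero-Truncated Recurrent Events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Hu, Rosychuk, and Zeng (2025) estimate time-varying coefficients in a
stratified Cox model from zero-truncated recurrent events and census counts.
They state that the estimator is strongly consistent and asymptotically normal.
We give complete elementary proofs of both conclusions for general
stratification rules. The conditions have to be amended: as printed they are
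contradictory, and with the contradiction removed they do not identify the
coefficients. When the stratum probabilities are specified, the proof is a
half-page concavity argument. When they are fitted jointly with the
coefficients, it is a contraction argument, under further boundary, smoothness,
and nonsingularity conditions. Neither proof uses empirical process theory or a
functional central limit theorem.
\end{abstract}

\noindent{\it keywords:} Concavity; Contraction mapping; Cox regression model;
Kernel estimating equation; Partially known stratification.

\section{Introduction}

Records of pediatric emergency visits describe only the children who made a
visit during an extraction window, and they omit all earlier visits. An analysis
of how past visits affect later ones must therefore reconstruct both the
population at risk and the missing histories. Xiong, Hu, and Rosychuk (2024) used
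census counts for the first task. Chen, Hu, and Rosychuk (2025) addressed the
second with conditional stratum probabilities, in a model with constant
coefficients. Chen, Hu, Rosychuk, and Zeng (2025), hereafter CHRZ, let the
coefficients depend on age, building on the kernel methods of Cai and Sun (2003),
Tian, Zucker, and Wei (2005), and Hu and Rosychuk (2016).

Proposition 1 of CHRZ asserts pointwise strong consistency and asymptotic
normality. The only argument for it that we know is their outline. It combines a
Taylor expansion with two lemmas stated without proof: a uniform strong law with
a positive-definite limiting Jacobian, and weak convergence to a Gaussian
process. We use neither lemma. Our limit theorems all come from Rosenthal's
inequality and Lyapunov's central limit theorem, applied to kernel averages.

The estimating function contains stratum probabilities, which can be taken as
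specified or evaluated at the solution itself. CHRZ compute the second version.
We treat both, keeping their estimating function for the coefficients and
allowing every bandwidth exponent $1/2<v<1$. We do not claim the result under
exactly their conditions. Section~\ref{sec:cond} shows that the printed statement
is vacuous, and that it is false once the contradictory condition is deleted.
For the first version we add only nondegeneracy, continuity, and rate
conditions. The second needs more, and Section~\ref{sec:concl} lists the additions
that we have not shown to be necessary.

Several of our tools are familiar. The use of concavity follows Andersen and Gill
(1982) and Hjort and Pollard (1993), and the smoothing of intensities follows
Ramlau-Hansen (1983). The joint equations resemble the smoothed EM algorithm of
Silverman et al.\ (1990), and their derivative contains the missing information of
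Louis (1982). Jointly solved kernel equations for a Cox model were studied by
K.~Chen et al.\ (2010). Our Lemma~\ref{lem:split} is an elementary form of
decoupling (de la Pe\~na and Gin\'e, 1999), and Lemma~\ref{lem:limit} uses a
standard approximation argument for compact operators (Anselone, 1971).

Section~\ref{sec:model} sets up the model and Section~\ref{sec:est} states the
results. Section~\ref{sec:cond} examines the conditions, and
Section~\ref{sec:concl} concludes. The proofs are in Appendix~\ref{app:proofs}.
Appendix~\ref{app:rule} checks the conditions for the stratification that CHRZ
use in practice.

\section{Notation and Modeling}\label{sec:model}

Subject $i=1,\dots,n$ has birthdate $B_i$, covariate $Z_i$ with finite range
$\mathcal Z$, and event count $N_i(u)$ at age $u\le A^\star$. The stratum $S_i(u)$
is a function of the history before $u$. It is left-continuous and
non-decreasing, with finite range $\mathcal S$. On $\{S_i(u)=s\}$ the intensity is
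\begin{equation}\label{eq:model}
\lambda_{0s}(u)\exp\{\beta_s(u)'Z_i\}.
\end{equation}
The main example is
\begin{equation}\label{eq:rule}
S_i(u)=1+I\{N_i(u-)>0\}.
\end{equation}
Let $\theta(u)$ stack the blocks $(\log\lambda_{0s}(u),\beta_s(u)')'$. Let $x_{sz}$
equal $(1,z')'$ in block $s$ and zero elsewhere, and put $X_i(u)=x_{S_i(u)Z_i}$.
The intensity is then $\exp\{\theta(u)'X_i(u)\}$. The true values are $\theta_0$
and $\beta_0=(\beta_{0s})_{s\in\mathcal S}$.

The birthdate and the extraction window determine the observed ages
$(C_{L_i},C_{R_i}]$, with indicator $Y_i^{(c)}(u)$. Put $dN_i^c=Y_i^{(c)}dN_i$ and
$\Q_i=(Z_i,C_{L_i},C_{R_i},N_i^c)$. The census supplies an estimate $\hat r_z(u)$
of $r_z(u)=P\{Y^{(c)}(u)=1,Z=z\}$. Define
\begin{gather*}
p_{is}(u;\theta)=P_\theta\{S_i(u)=s\mid\Q_i\},\qquad
\pi_{sz}(u;\theta)=P_\theta\{S(u)=s\mid Z=z\},\\
\bar X_i(u;\theta)=E_\theta\{X_i(u)\mid \Q_i\}=\sum_s p_{is}(u;\theta)x_{sZ_i}.
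\end{gather*}
We omit $\theta$ when it equals $\theta_0$, and omit $i$ for a generic subject.

Since $N^c$ is a function of $\Q$, replacing $p_s(u)$ by $I\{S(u)=s\}$ does not
change the expectation below. For bounded $\phi$, the model therefore gives
\begin{equation}\label{eq:mean}
E\{\phi(u,Z)p_s(u)\,dN^c(u)\}=\sum_z\phi(u,z)m_{sz}(u)\,du,
\qquad m_{sz}=r_z\pi_{sz}e^{\theta_0'x_{sz}} .
\end{equation}
With $b^{\otimes2}=bb'$, the complete, observed, and missing information matrices
at age $u$ are
\[
J(u)=\sum_{s,z}m_{sz}(u)x_{sz}^{\otimes2},\qquad
\Sigma(u)\,du=E\{\bar X(u)^{\otimes2}dN^c(u)\},\qquad C=J-\Sigma .
\]
Here $C\ge0$, because $C(u)\,du=E[\operatorname{Var}\{X(u)\mid\Q\}\,dN^c(u)]$.

\section{Estimation Procedure}\label{sec:est}

Fix $\T=[\tau_L,\tau_R]\subset(0,A^\star)$, a kernel $K$, and $K_h=K(\cdot/h)/h$.
For $g_i(u)=g(u,\Q_i)$, define the kernel average
\[
\A_n[g](a)=\frac1n\sum_{i=1}^n\int K_h(u-a)g_i(u)\,dN_i^c(u).
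\]
Subjects without observed events contribute zero to the sum. Let
$\hat z_s(\gamma;u,\theta)$ be the mean of $z\in\mathcal Z$ under weights
proportional to $\hat r_z(u)\pi_{sz}(u;\theta)e^{\gamma'z}$. Up to the factor
$1/n$, the estimating function (6) of CHRZ is
\begin{equation}\label{eq:U}
U_s(\gamma;a,\theta)=
\A_n\big[p_s(\cdot;\theta)\{Z-\hat z_s(\gamma;\cdot,\theta)\}\big](a).
\end{equation}

\subsection{Estimation with Specified Stratum Probabilities}

First let the probabilities in (\ref{eq:U}) be those of the true model. Put
$\bar z_s=\sum_z zm_{sz}/\sum_z m_{sz}$. Let $\Gamma$ be block diagonal with blocks
$(-\bar z_s,\,I)$, and put $H=\Gamma J\Gamma'$. Then $H$ is block diagonal with
blocks $H_s=\sum_z m_{sz}(z-\bar z_s)^{\otimes2}$.

\begin{proposition}\label{prop:spec}
Assume conditions I--V of Appendix~\ref{app:proofs}, and fix $a\in\T$. Almost
surely, for all large $n$, each $U_s(\cdot;a,\theta_0)$ has exactly one root
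$\tilde\beta_s(a)$. Moreover:
\begin{enumerate}[(i)]
\item $\tilde\beta(a)\to\beta_0(a)$ almost surely;
\item $\sqrt{nh}\{\tilde\beta(a)-\beta_0(a)\}\xrightarrow{d}
N\big(0,\;H^{-1}\Gamma\Sigma\Gamma'H^{-1}\int K^2\big)$, with all matrices
evaluated at $a$.
\end{enumerate}
\end{proposition}

\subsection{Estimation with Jointly Fitted Stratum Probabilities}

To fit the probabilities one also needs the baselines. CHRZ obtain them by
differentiating an estimated cumulative baseline. That estimate is a step
function, so some smoothing must be supplied. We apply $K_h$ to the event term of
the baseline equation in their Appendix A. The joint system is then, for all
$s\in\mathcal S$ and $a\in\T$,
\begin{equation}\label{eq:joint}
U_s(\beta_s(a);a,\theta)=0,\qquad
\A_n[p_s(\cdot;\theta)](a)-\sum_z\hat r_z(a)\pi_{sz}(a;\theta)e^{\theta(a)'x_{sz}}=0 .
\end{equation}
CHRZ continue the coefficients as constants to the left and right of $\T$. We do
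the same for all of $\theta$. Let $\B$ be the space of bounded Borel functions on
$\T$, continued in this way, with the supremum norm $\|\cdot\|$.

\begin{proposition}\label{prop:joint}
Assume conditions I--VIII of Appendix~\ref{app:proofs}. There is a constant
$\delta>0$ such that almost surely, for all large $n$, system (\ref{eq:joint}) has
exactly one solution $\tilde\theta\in\B$ with $\|\tilde\theta-\theta_0\|\le\delta$.
Moreover:
\begin{enumerate}[(i)]
\item $\|\tilde\theta-\theta_0\|\to0$ almost surely;
\item for each $a\in\T$, $\sqrt{nh}\{\tilde\theta(a)-\theta_0(a)\}$ converges in
distribution to the centered normal vector (\ref{eq:limit}).
\end{enumerate}
In particular, the subvector $\tilde\beta(a)$ is strongly consistent and
asymptotically normal.
\end{proposition}

\section{Analysis of the Conditions}\label{sec:cond}

\textit{Bounded counts.} Condition III of CHRZ bounds $N(A^\star)$ by a constant.
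Their condition IV makes the intensity bounded away from zero on compact age
intervals, since $\mathcal S$ and $\mathcal Z$ are finite. The count on such an
interval then dominates a nondegenerate Poisson variable. The two conditions are
thus incompatible. We drop the bound.

\medskip\noindent\textit{Rates.} The requirement $h=O(n^{-v})$ permits $nh\to0$,
in which case a kernel window is empty with probability tending to one. So $h$
needs a lower bound. Normality also needs a rate for the census error. Indeed,
using $\hat r_z=r_ze^{\epsilon_n'z}$ in place of $r_z$ moves the root in
Proposition~\ref{prop:spec} by exactly $-\epsilon_n$, and $\epsilon_n$ may tend to
zero arbitrarily slowly.

\medskip\noindent\textit{Identifiability.} Clearly the covariates must not be
collinear, and each stratum must be occupied. This is not enough. Take
$A^\star=18$, a seven-year extraction window, a binary $Z$, and
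$\lambda_{01}=\lambda_{02}=\log2$. Let $S(u)=2$ if an event occurred before age
$\min(u,1)$, and $S(u)=1$ otherwise. For a smooth $b\ne0$ supported in $(10,12)$,
compare $(\beta_1,\beta_2)=(b,0)$ with $(0,b)$. In both models the final stratum is
a fair coin toss given $Z$. A window meeting $(10,12)$ starts after age $3$, so
under both models it shows the same equal mixture of two Poisson processes. Other
windows are unaffected by $b$. The data therefore have the same law under both
models, and no statistic is consistent under both. Joint fitting thus requires
some condition like our VIII.

\medskip\noindent\textit{The boundary.} Constant continuation can destroy
consistency inside $\T$. Take rule (\ref{eq:rule}), observe everyone from birth,
and let $Z$ be Bernoulli$(1/2)$ and independent of $B$. Let $\lambda_{01}=1$, and
let the true $\beta_1$ be positive before $\tau_L$ and zero from $\tau_L$ on. Then
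$\pi_{11}(\tau_L)<\pi_{10}(\tau_L)$. Suppose that a uniformly bounded sequence of
solutions has $\tilde\beta_1$ constant on $(0,\tau_L]$ and
$\tilde\beta_1(\tau_L)\to0$. The fitted ratio $\pi_{11}/\pi_{10}$ then tends to $1$
uniformly within distance $h$ of $\tau_L$, so $\hat z_1\to1/2$ there. By
(\ref{eq:mean}) and Lemma~\ref{lem:kernel}, $U_1$ at $\tau_L$ tends to
$r_1(\tau_L)\{\pi_{11}(\tau_L)-\pi_{10}(\tau_L)\}/2\neq0$, a contradiction. This is
the reason for our condition VI.

\section{Conclusion}\label{sec:concl}

Both conclusions of CHRZ hold under amended conditions and have elementary
proofs. With specified probabilities, the estimating function is the gradient of
a concave function and its leading term has mean exactly zero. With fitted
probabilities, one contraction gives existence, consistency, and a linear
expansion. In each case the restriction $v>1/2$ serves only to make the bias
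negligible.

The results have limitations. Proposition~\ref{prop:spec} uses probabilities that
are ordinarily unknown. Proposition~\ref{prop:joint} concerns the root near
$\theta_0$, as does the outline of CHRZ, and does not show that their iterative
algorithm finds it. We have not shown that the continuity in V, the constancy of
the baselines in VI, or the smoothness in VII is necessary. It would be useful to
remove VI by letting $\T$ grow with $n$.

\appendix
\section{Asymptotic Proofs for Propositions \ref{prop:spec} and
\ref{prop:joint}}\label{app:proofs}

Let $\T^+\subset(0,A^\star)$ be a compact interval with $\T$ in its interior. Both
propositions use the following conditions.
\begin{enumerate}[I.]
\item The triples $(N_i,Z_i,B_i)$ are i.i.d., and $B$ is independent of $N$ given $Z$.
\item On $(0,A^\star)$, the true baselines are positive and continuous, and the
true coefficients are twice continuously differentiable.
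\item $K$ is a bounded symmetric density with bounded support, taken to lie in
$[-1,1]$. The bandwidth satisfies $h=O(n^{-v})$ with $1/2<v<1$, and
$q:=nh\ge n^\kappa$ for some $\kappa>0$ and all large $n$.
\item The census error $e_n=\max_z\sup_{\T^+}|\hat r_z-r_z|$ tends to zero almost
surely. For part (ii), $\sqrt q\,e_n\to0$ in probability.
\item The vectors $(1,z')'$, $z\in\mathcal Z$, span the whole space. On $\T^+$,
the functions $r_z$ and $\pi_{sz}$ are positive and continuous, and $\Sigma$ is
continuous.
\end{enumerate}

Throughout, $c$ is a positive nonrandom constant that may change from line to
line. Bounds $O(\cdot)$ on random quantities hold almost surely for all large $n$,
with nonrandom constants. Write $Y\prec y$ if $(E|Y|^p)^{1/p}=O(n^\epsilon y)$ for
all $p\ge1$ and $\epsilon>0$. By Markov's inequality and the Borel--Cantelli lemma,
this implies $Y=O(n^\epsilon y)$ for every $\epsilon>0$, simultaneously for
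polynomially many variables obeying the same bound.

\subsection{Proof of Proposition \ref{prop:spec}}

Fix $s$ and write $U(\gamma)=U_s(\gamma;a,\theta_0)$. Differentiation gives
\[
-\dot U(\gamma)=\A_n[p_s\,\hat v_s(\gamma;\cdot)](a),
\]
where $\hat v_s(\gamma;u)$ is the covariance matrix of $z$ under the weights that
define $\hat z_s$. By IV and V, for large $n$ this matrix is positive definite,
uniformly over $u\in\T^+$ and bounded sets of $\gamma$. By (\ref{eq:mean}) and
Lemma~\ref{lem:kernel}(a) below, $\A_n[p_s](a)\to\sum_z m_{sz}(a)>0$ almost surely.
Hence $U$ is eventually the gradient of a strictly concave function, and
$-\dot U\ge cI$ on the unit ball around $\beta_{0s}(a)$.

Let $g=\Gamma\bar X$, whose blocks are $g_s(u)=p_s(u)\{Z-\bar z_s(u)\}$. By
(\ref{eq:mean}), $E\A_n[g](a)=0$. The baseline cancels in $\bar z_s$, so
$\hat z_s(\beta_{0s}(a);u,\theta_0)=\bar z_s(u)+O(h+e_n)$ for $|u-a|\le h$. Thus
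\begin{equation}\label{eq:score}
U(\beta_{0s}(a))=\A_n[g_s](a)+O(h+e_n),
\end{equation}
which tends to zero almost surely by Lemma~\ref{lem:kernel}(a). On the sphere of
any fixed radius $t\le1$ around $\beta_{0s}(a)$, the outward component of $U$ is
therefore at most $o(1)-ct$. The concave function has its maximum inside that
sphere. This proves existence, uniqueness, and (i).

By (i) and V, $-\dot U\to H_s(a)$ uniformly on the segment from $\beta_{0s}(a)$ to
$\tilde\beta_s(a)$. Integrate along these segments and use (\ref{eq:score}). Since
$qh^2\to0$, we get
\[
\sqrt q\{\tilde\beta(a)-\beta_0(a)\}
=\{H(a)+o(1)\}^{-1}\{\sqrt q\,\A_n[g](a)+o_p(1)\}.
\]
Lemma~\ref{lem:kernel}(b) now gives (ii). \qed

\medskip
A counting process with bounded intensity can be realized by thinning a
homogeneous Poisson process (Ogata, 1981). We call this Poisson domination. It
shows that a constant $W$ satisfies
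\begin{equation}\label{eq:mom}
E[\{WN^c(\mathcal I)\}^p]\le c_p|\mathcal I|
\quad\text{for all $p\ge1$ and all intervals }\mathcal I\subset\T^+ .
\end{equation}

\begin{lemma}\label{lem:kernel}
Let $|g(u,\Q)|\le W(\Q)$, where $W$ satisfies (\ref{eq:mom}). For $1/h\le m\le n$
subjects, put $\Delta_m=\A_m[g]-E\A_m[g]$.
\begin{enumerate}[(a)]
\item For $a\in\T$, $\Delta_m(a)\prec(mh)^{-1/2}$ and $E|\Delta_m(a)|^2\le c/(mh)$.
If $K$ is Lipschitz, then $\|\Delta_m\|\prec(mh)^{-1/2}$. The bounds are uniform
in $a$, $m$, and $g$.
\item Suppose that $g$ is bounded and $E\{g(u)^{\otimes2}dN^c(u)\}=\Sigma_g(u)du$
with $\Sigma_g$ continuous. For finitely many ages and bounded kernels of bounded
support, the vectors $\sqrt q\,\Delta_n(a)$ are jointly asymptotically normal. The
covariance for $(a,K)$ and $(a^*,K^*)$ converges to
$I(a=a^*)\Sigma_g(a)\int KK^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
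Let $Y_i$ be $\int K\{(u-a)/h\}g_i\,dN_i^c$ minus its mean. By (\ref{eq:mom}),
$E|Y_i|^p=O(h)$. For $p\ge2$, Rosenthal's (1970) inequality for centered i.i.d.\
variables gives
\[
E\Big|\sum_{i\le m}Y_i\Big|^p\le c_p\{(mE|Y_1|^2)^{p/2}+mE|Y_1|^p\}
=O\{(mh)^{p/2}\}.
\]
Division by $(mh)^p$ gives the pointwise bounds. Taking the maximum over a grid
of mesh $n^{-3}$ multiplies the $L^p$ bound by $O(n^{3/p})$, and $p$ is arbitrary.
If $K$ is Lipschitz, the Lipschitz constant of $\Delta_m$ has $L^p$ norm
$O(h^{-2})=O(n^2)$. The error between grid points then has $L^p$ norm $O(1/n)$.
This proves (a).

The covariance in (b) is $h^{-1}E(Y_1Y_1^{*\prime})$. Pairing each event with
itself contributes $h\int K_h(u-a)K^*_h(u-a^*)\Sigma_g(u)du$, which has the stated
limit. Pairs of distinct events and the product of the means contribute $O(h)$, by
Poisson domination. Finally, $nE|Y_1/\sqrt q|^4=O(1/q)\to0$, so Lyapunov's theorem
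applies to every linear combination.
\end{proof}

\subsection{Proof of Proposition \ref{prop:joint}}

We add three conditions. The first is
\begin{enumerate}
\item[VI.] $\theta_0$ is constant on $(0,\tau_L]$ and on $[\tau_R,A^\star)$.
\end{enumerate}
The other two involve derivatives in $\theta$, which we denote by dots. For
$f\in\B$, the likelihood ratio of $\theta_0+f$ to $\theta_0$ (Andersen et al., 1993,
Section II.7) and its derivative at $f=0$ are
\[
L_f=\exp\Big\{\int f'X\,dN-\int(e^{f'X}-1)e^{\theta_0'X}dt\Big\},\qquad
\ell f=\int f'X\,(dN-e^{\theta_0'X}dt),
\]
with integrals over $(0,A^\star)$. Hence
\[
\pi_{sz}(u;\theta_0+f)=E[I\{S(u)=s\}L_f\mid Z=z],\qquad
\bar X(u;\theta_0+f)=\frac{E\{X(u)L_f\mid\Q\}}{E(L_f\mid\Q)} .
\]
For $\|f\|\le1$, the quantities $L_f$, $1/L_f$, and the first three derivatives of
$L_f$ are at most $e^{c\{1+N(A^\star)\}}$. By the quotient rule and Jensen's
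inequality, the derivatives of $\pi_{sz}$ and $\bar X$ of orders $0,1,2$ are bounded
by $c$ and by $W=E[e^{c\{1+N(A^\star)\}}\mid\Q]$, respectively. This $W$ satisfies
(\ref{eq:mom}), because Jensen's inequality and Poisson domination give
\[
E[\{WN^c(\mathcal I)\}^p]\le
E[e^{pc\{1+N(A^\star)\}}N(\mathcal I)^p]\le c_p|\mathcal I| .
\]

At $\theta_0$ we have $\dot{\bar X}(u)f=E[\{X(u)-\bar X(u)\}\ell f\mid\Q]$ and
$\dot\pi_{sz}(u)f=E[I\{S(u)=s\}\ell f\mid Z=z]$. It follows that
\begin{equation}\label{eq:V}
\begin{split}
E\{\dot{\bar X}(u)f\,dN^c(u)\}&=\{C(u)f(u)+\V_1f(u)\}\,du,\\
\sum_{s,z}x_{sz}r_z(u)e^{\theta_0(u)'x_{sz}}\dot\pi_{sz}(u)f&=\V_2f(u),
\end{split}
\end{equation}
where $\V_jf(u)=\int_0^{A^\star}V_j(u,t)f(t)dt$ for bounded kernels $V_j$. Indeed,
the event at $u$ contributes $X(u)'f(u)$ to $\ell f$, and this produces $Cf$. Every
other contribution comes from an event at another age or from an integral in $dt$,
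and has a bounded density by Poisson domination. Put $V=V_2-V_1$, $\V=\V_2-\V_1$,
and
\[
\omega=\sup_{a\in\T,\,|u-a|\le h}\Big[|\theta_0(u)-\theta_0(a)|
+\max_z|r_z(u)-r_z(a)|+P\{S(u)\ne S(a)\}^{1/2}\Big].
\]
\begin{enumerate}
\item[VII.] $K$ is Lipschitz, the maps $u\mapsto V_j(u,\cdot)$ are continuous from
$\T^+$ to $L^2$, and $\omega\to0$. For part (ii), $\omega=O(h^{1/2})$.
\item[VIII.] $\Sigma$ is positive definite on $\T$, and $\Pi=\Sigma+\V$ is
one-to-one on $\B$.
\end{enumerate}

\noindent\textit{Linearization.} In (\ref{eq:joint}), add
$\hat z_s(\beta_s(a);a,\theta)$ times the second equation to the first. The system
becomes $F_n(\theta)=0$, where
\[
F_n(\theta)=\A_n[\bar X(\cdot;\theta)]-\mu(\theta)+\rho_n(\theta),\qquad
\mu(\theta)(a)=\sum_{s,z}x_{sz}r_z(a)\pi_{sz}(a;\theta)e^{\theta(a)'x_{sz}} .
\]
The remainder $\rho_n$ consists of the effect of replacing $\hat r_z$ by $r_z$ in
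$\mu$ and, in the coefficient rows, the terms
\[
\A_n\big[p_s(\cdot;\theta)\{\hat z_s(\beta_s(a);a,\theta)
-\hat z_s(\beta_s(a);\cdot,\theta)\}\big](a).
\]
Lemma~\ref{lem:kernel}(a) gives $\|\A_n[W]\|=O(1)$. So $\ddot F_n=O(1)$ on a fixed
ball around $\theta_0$, small enough to keep the $\pi_{sz}$ away from zero.

Put $d_n=\omega+e_n$. Moving the age by at most $h$ changes $\hat r_z$, $\pi_{sz}$,
and $\dot\pi_{sz}$ by $O(d_n)$, the last by the Cauchy--Schwarz inequality. Thus
$\rho_n(\theta_0)$ and $\dot\rho_n(\theta_0)$ are $O(d_n)$. Write
$\K f(a)=\int K_h(u-a)f(u)du$. By (\ref{eq:mean}),
$E\A_n[\bar X]=\K\mu(\theta_0)=\mu(\theta_0)+O(\omega)$. Together with (\ref{eq:V}),
this gives
\begin{equation}\label{eq:lin}
F_n(\theta_0)=\xi+O(d_n),\qquad -\dot F_n(\theta_0)=\Pi_h-D+O(d_n),
\end{equation}
where
\[
\xi=\A_n[\bar X]-E\A_n[\bar X],\quad
Df=\A_n[\dot{\bar X}f]-E\A_n[\dot{\bar X}f],\quad
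\Pi_h=J-\K C+\V_2-\K\V_1 .
\]

\noindent\textit{Consistency.} By Lemmas~\ref{lem:limit} and~\ref{lem:split} below,
$R=\Pi_h^{-1}$ and $(\Pi_h-D)^{-1}$ are $O(1)$. By (\ref{eq:lin}), so is
$\dot F_n(\theta_0)^{-1}$. The map
\[
f\mapsto f-\dot F_n(\theta_0)^{-1}F_n(\theta_0+f)
\]
has derivative $O(\|f\|)$, so it contracts distances by $1/2$ on a fixed ball
$\|f\|\le\delta$. It moves the origin by $O(\|\xi\|+d_n)$, and $\|\xi\|\prec q^{-1/2}$.
It therefore eventually maps the ball into itself, and has a unique fixed point
$\tilde f=\tilde\theta-\theta_0$ there. This point satisfies
$\|\tilde f\|=O(n^\epsilon q^{-1/2}+d_n)$ for every $\epsilon>0$, which proves (i).

\medskip\noindent\textit{Normality.} Since $\sqrt q\,\omega=O(\sqrt n\,h)\to0$, both
$d_n$ and $\|\tilde f\|^2$ are $o_p(q^{-1/2})$. Taylor's formula and (\ref{eq:lin})
give $(\Pi_h-D)\tilde f=\xi+o_p(q^{-1/2})$. Equivalently,
\[
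(\Pi_h-D)(\tilde f-R\xi)=DR\xi+o_p(q^{-1/2}).
\]
By Lemma~\ref{lem:split}, $\|\tilde f-R\xi\|=o_p(q^{-1/2})$. Part (ii) now follows
from Lemma~\ref{lem:limit}. \qed

\begin{lemma}\label{lem:limit}
For small $h$, $R=\Pi_h^{-1}$ exists and $\|R\|=O(1)$. For each $a\in\T$,
$\sqrt q\,R\xi(a)$ has the centered normal limit (\ref{eq:limit}).
\end{lemma}

\begin{proof}
Since $0\le C<J$ on $\T$ and both are uniformly continuous, $T=J^{-1}\K C$ has norm
at most some fixed $\varrho<1$ for small $h$, in the equivalent norm
$\sup_t|J(t)^{1/2}f(t)|$. So
\[
R_0=(J-\K C)^{-1}=\sum_{k\ge0}T^kJ^{-1}
\]
is $O(1)$. For continuous $f$ we have $(J-\K C)f\to\Sigma f$. Hence
$R_0\to\Sigma^{-1}$ uniformly on compact sets of continuous functions.

By VII and the Arzel\`a--Ascoli theorem, $\V$ maps the unit ball into such a
compact set. Also by VII, the kernel of $\V_h=\V_2-\K\V_1$ converges to $V(a,\cdot)$
in $L^2$, uniformly in $a$. Therefore $R_0\Pi_h=I+R_0\V_h\to I+\Sigma^{-1}\V$ in
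operator norm. The limit is a one-to-one compact perturbation of the identity, so
it is invertible by the Fredholm alternative. Thus $\|R\|=O(1)$, and
$Rf\to\Pi^{-1}f$ for continuous $f$.

Next let $\zeta=\sqrt q\,R_0\xi=\sum_k\sqrt q\,T^kJ^{-1}\xi$. By Minkowski's
inequality and Lemma~\ref{lem:kernel}(a), the $k$th term at any age $t$ has
$L^2(P)$ norm at most $c\varrho^k$. That term involves $J$ and $C$ only within
distance $kh$ of $t$. So it differs by $o(1)$ in $L^2(P)$ from
\[
M(t)^kJ(t)^{-1}\sqrt q\,\K^k\xi(t),\qquad M=J^{-1}C .
\]
For small $h$, $\K^k\xi(t)$ is just $\xi(t)$ with $K$ replaced by a fixed bounded
density $K_{k,t}$ of bounded support. This is the density of a random walk after
$k+1$ steps with step density $K$. When $t=\tau_L$ (or $\tau_R$), the walk is reset
to zero if it is negative (or positive) after any of its first $k$ steps.

Apply Lemma~\ref{lem:kernel}(b) to the partial sums and use the geometric tail
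bound. At distinct ages, the $\zeta(t)$ converge jointly, with their covariances,
to independent centered normal vectors $G(t)$, where
\[
\operatorname{Var}G(t)=\int\mathsf K_t(y)\Sigma(t)\mathsf K_t(y)'dy,\qquad
\mathsf K_t=\sum_{k\ge0}M(t)^kJ(t)^{-1}K_{k,t}.
\]

Finally, $\sqrt q\,R\xi=\zeta-R\V_h\zeta$. The covariances of $\zeta$ are bounded
and tend to zero off the diagonal. By dominated convergence,
$\int_\T V(a,t)\zeta(t)dt\to0$ in $L^2(P)$ for each $a$. Because
$\int|\zeta(t)|^2dt=O_p(1)$, condition VII makes this integral $o_p(1)$ uniformly in
$a$, and also gives $\|\V_h\zeta-\V\zeta\|=o_p(1)$. Only the two constant pieces of
$\zeta$ remain:
\[
\V_h\zeta=v_L\zeta(\tau_L)+v_R\zeta(\tau_R)+o_p(1),\quad
v_L=\int_0^{\tau_L}V(\cdot,t)dt,\quad v_R=\int_{\tau_R}^{A^\star}V(\cdot,t)dt .
\]
Hence $\sqrt q\,R\xi(a)$ converges in distribution to
\begin{equation}\label{eq:limit}
G(a)-(\Pi^{-1}v_L)(a)\,G(\tau_L)-(\Pi^{-1}v_R)(a)\,G(\tau_R).\qedhere
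\end{equation}
\end{proof}

Lemma~\ref{lem:kernel} makes $Df$ small for each fixed $f$, but does not make $D$
small in operator norm. Splitting the sample shows that a fixed power of $DR$ is
small, which is enough. The split is used only in the proof.

\begin{lemma}\label{lem:split}
Almost surely, $\|DR\xi\|=o(q^{-1/2})$ and $\|(\Pi_h-D)^{-1}\|=O(1)$.
\end{lemma}

\begin{proof}
Divide the subjects into $b=\lceil q^{1/4}\rceil$ groups whose sizes differ by at
most one. Then $D=\sum_jw_jD_j$ and $\xi=\sum_jw_j\xi_j$, where $D_j$ and $\xi_j$ are
computed from group $j$, and the weights $w_j\le2/b$ sum to one. Put
$\eta=q^{-3/8}$. Lemma~\ref{lem:kernel}(a), with $g=W$, $\bar X$, and
$\dot{\bar X}f$ in turn, gives
\[
\max_j\|D_j\|=O(1),\qquad\|\xi_j\|\prec\eta,\qquad
\|D_jf\|\prec\eta\quad\text{uniformly over nonrandom }\|f\|\le1 .
\]
By conditioning, $\|D_jf\|\prec\eta y$ whenever $f$ is independent of group $j$ and
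$\|f\|\prec y$.

In $DR\xi=\sum_{j,j'}w_jw_{j'}D_jR\xi_{j'}$, the terms with $j\ne j'$ satisfy
$\|D_jR\xi_{j'}\|\prec\eta^2$. Those with $j=j'$ are $O(n^\epsilon\eta)$ and have total
weight at most $2/b$. Thus $\|DR\xi\|=O(n^\epsilon q^{-5/8})$, which proves the first
claim.

Fix $k$ so large that $n^4\eta^k\to0$. The operator $(DR)^k$ is a weighted average of
products $P=D_{j_1}R\cdots D_{j_k}R$, each of norm $O(1)$. Products with a repeated
index have total weight at most $k^2/b$. For the others, $k$ successive
conditionings give $\|P\phi\|\prec\eta^k$ for each nonrandom $\|\phi\|\le1$.

For every $\|f\|\le1$, the function $Df$ is $O(1)$. Its Lipschitz constant is
$O(h^{-2})=O(n^2)$, by the strong law for $W_iN_i^c(\T^+)$. Interpolate it linearly
on a grid of mesh $n^{-3}$. Up to an error $O(1/n)$, this writes $Df$ as a
combination of $O(n^3)$ nonrandom tent functions $\phi$ with coefficients $O(1)$.
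Consequently
\[
\|(DR)^kD\|=O(1/b+n^4\eta^k+1/n)\to0 .
\]
So $\|(DR)^{k+1}\|\le1/2$ eventually, and $(\Pi_h-D)^{-1}=R\sum_{j\ge0}(DR)^j$ is
$O(1)$.
\end{proof}

\section{Details for the Stratification Variable (\ref{eq:rule})}\label{app:rule}

Assume I, II, and VI. Suppose that $K$ is Lipschitz, $B$ has a bounded density, the
vectors $(1,z')'$ span, and $r_z>0$ on $\T^+$. We show that V and VII hold under rule
(\ref{eq:rule}), and that VIII reduces to the nonsingularity of one matrix.

\subsection{The continuity conditions}

The $r_z$ are Lipschitz, and $P\{S(u)\ne S(a)\}\le c|u-a|$. So $\omega\to0$, and
$\omega=O(h^{1/2})$ if the baselines are H\"older continuous of order $1/2$.

Write $\alpha_s(u)=e^{\theta(u)'x_{sZ}}$ and $\Lambda_s(u)=\int_0^u\alpha_s$, so that
$\pi_{1Z}=e^{-\Lambda_1}=1-\pi_{2Z}$. Consider a subject entering at age $l<u$. The
first observed event falls at $u$, in stratum $1$ or $2$, with respective densities
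\[
w_1=\alpha_1(u)e^{-\Lambda_1(u)},\qquad
w_2=\alpha_2(u)\{1-e^{-\Lambda_1(l)}\}e^{\Lambda_2(l)-\Lambda_2(u)} .
\]
The subsequent data have the same law in both cases. Thus $p_1=w_1/(w_1+w_2)$ at
that event, as in Appendix B.2 of CHRZ. Later events have $p_1=0$ and occur at rate
$w_3=\alpha_2(u)\pi_{2Z}(u)-w_2>0$. Hence
\[
\Sigma(u)=E\Big[Y^{(c)}(u)\Big\{\frac{(w_1x_{1Z}+w_2x_{2Z})^{\otimes2}}{w_1+w_2}
+w_3x_{2Z}^{\otimes2}\Big\}\Big].
\]
This is continuous by dominated convergence. A null vector of $\Sigma(u)$ is
orthogonal to every $x_{2z}$, and hence to every $x_{1z}$. So $\Sigma(u)$ is positive
definite.

The kernels $V_j$ arise from differentiating $\Lambda_s(u)$ and $\Lambda_s(l)$ in the
formulas for $p_1$ and $\pi_{sz}$, and $\dot\Lambda_s(u)f=\int_0^u\alpha_sx_{sZ}'f$.
Thus $V_j(u,t)$ vanishes for $t>u$ and is continuous in $u$ at $u\ne t$. Being
bounded, it satisfies VII.

\subsection{The nonsingularity condition}

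Put $\Omega=\Sigma(\tau_L)+v_L(\tau_L)$. If $\Pi f=0$, evaluation at $\tau_L$ gives
$\Omega f(\tau_L)=0$. If $\Omega$ is nonsingular, then $f=0$ on $(0,\tau_L]$ and
$|f(u)|\le c\int_{\tau_L}^u|f|$ on $\T$. Gronwall's inequality gives $f=0$. So VIII holds
whenever $\det\Omega\ne0$.

This is the case for all sufficiently small $\tau_L$ if $r_z(0+)>0$ for each $z$,
that is, if each covariate group has members observed from birth. To see this, let
$\tau=\tau_L\downarrow0$. At $u=\tau$ we have $w_2=O(\tau)$, and $w_3\ge c\tau$ when
$l=0$. In blocks indexed by strata, $\Omega_{11}$ has a positive-definite limit,
$\Omega_{12}$ and $\Omega_{21}$ are $O(\tau)$, and $\Sigma_{22}(\tau)\ge c\tau I$. Since
$\Lambda_2$ enters the probabilities only through $w_2$, we also have
$\Omega_{22}=\Sigma_{22}(\tau)+O(\tau^2)$. The Schur complement of $\Omega_{11}$ is
therefore $\Sigma_{22}(\tau)+O(\tau^2)$, which is nonsingular for small $\tau$.

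\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Andersen, P. K., Borgan, \O., Gill, R. D., \& Keiding, N. (1993).
\textit{Statistical models based on counting processes}. Springer.

Andersen, P. K., \& Gill, R. D. (1982). Cox's regression model for counting
processes: A large sample study. \textit{Annals of Statistics, 10}, 1100--1120.

Anselone, P. M. (1971). \textit{Collectively compact operator approximation theory
and applications to integral equations}. Prentice-Hall.

Cai, Z., \& Sun, Y. (2003). Local linear estimation for time-dependent coefficients
in Cox's regression models. \textit{Scandinavian Journal of Statistics, 30}, 93--111.

Chen, A. A., Hu, X. J., \& Rosychuk, R. J. (2025). Stratified regression analysis of
zero-truncated recurrent event data. arXiv:2505.02996.

Chen, A. A., Hu, X. J., Rosychuk, R. J., \& Zeng, L. (2025). Analyzing zero-truncated
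recurrent events by stratified regression with time-varying coefficients.
arXiv:2507.23060.

Chen, K., Guo, S., Sun, L., \& Wang, J.-L. (2010). Global partial likelihood for
nonparametric proportional hazards models. \textit{Journal of the American
Statistical Association, 105}, 750--760.

de la Pe\~na, V. H., \& Gin\'e, E. (1999). \textit{Decoupling: From dependence to
independence}. Springer.

Hjort, N. L., \& Pollard, D. (1993). Asymptotics for minimisers of convex processes.
Technical report; arXiv:1107.3806.

Hu, X. J., \& Rosychuk, R. J. (2016). Marginal regression analysis of recurrent events
with coarsened censoring times. \textit{Biometrics, 72}, 1113--1122.

Louis, T. A. (1982). Finding the observed information matrix when using the EM
algorithm. \textit{Journal of the Royal Statistical Society B, 44}, 226--233.

Ogata, Y. (1981). On Lewis' simulation method for point processes. \textit{IEEE
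Transactions on Information Theory, 27}, 23--31.

Ramlau-Hansen, H. (1983). Smoothing counting process intensities by means of kernel
functions. \textit{Annals of Statistics, 11}, 453--466.

Rosenthal, H. P. (1970). On the subspaces of $L^p$ $(p>2)$ spanned by sequences of
independent random variables. \textit{Israel Journal of Mathematics, 8}, 273--303.

Silverman, B. W., Jones, M. C., Wilson, J. D., \& Nychka, D. W. (1990). A smoothed EM
approach to indirect estimation problems, with particular reference to stereology
and emission tomography. \textit{Journal of the Royal Statistical Society B, 52},
271--324.

Tian, L., Zucker, D., \& Wei, L. J. (2005). On the Cox model with time-varying
regression coefficients. \textit{Journal of the American Statistical Association,
100}, 172--183.

Xiong, Y., Hu, X. J., \& Rosychuk, R. J. (2024). Exploring differences between two
decades of mental health related emergency department visits by youth via recurrent
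events analyses. arXiv:2407.09761.

\endgroup
\end{document}
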